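# A sharp complexity threshold for discretised parabolic optimal control problems with discontinuous cost functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of computing global minimisers of parabolic tracking problems with discontinuous and non-convex control costs is investigated. The heat equation on the unit cube of $\mathbb R^n$, $n\ge1$, is discretised by the implicit Euler scheme and finite differences, with $\Delta t$ proportional to $h^2$. A dichotomy is proved for all lower semi-continuous semialgebraic costs on a compact set of control values. If the cost is convex, the discrete problem can be solved to any accuracy in polynomial time. If it is not, an error $O(\Delta t^2)$ in the cost functional can be reached in polynomial time, whereas reaching $\Delta t^{2+\delta}$ is NP-hard for every $\delta>0$, even for $n=1$ and uniformly bounded targets. Further, a randomised multigrid scheme based on pointwise minimisation of the Hamiltonian is presented. On dyadic grids and with an almost linear number of operations, its expected error attains the threshold up to a logarithm if $n\ge2$, and is $O(\Delta t^{3/2})$ if $n=1$.

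**Keywords** – Parabolic optimal control problems, discontinuous cost functionals, Pontryagin maximum principle, NP-hardness, multigrid

**MSC** – 49M05, 49M25, 65M55, 68Q17

## 1 Introduction

Control problems with discontinuous costs, or with finitely many control values, are naturally approached through the Pontryagin maximum principle (PMP), which only requires the minimisation of a function of one variable at each point. On this basis, Breitenbach and Borzì [6] introduced the sequential quadratic Hamiltonian (SQH) method for the distributed control of the heat equation. Their model cost is

$$g(w)=\begin{cases}|w|&\text{if }|w|>s,\\0&\text{otherwise.}\end{cases}$$

They proved descent of the cost functional, observed computing times almost linear in the number of grid points, and suggested a multigrid acceleration. This leaves open how close their method, or any other, can come to the global minimum at a reasonable expense.

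The available results are mostly upper bounds. Natemeyer and Wachsmuth [17] derived stationarity conditions, weaker than the PMP, for limit points of the related proximal gradient method. Wachsmuth [22] constructed a PMP-based method that generates minimising sequences for elliptic problems. In mixed-integer control, it is customary to solve a convex relaxation and round its solution; see [12, 15, 19]. In the opposite direction, a conditional NP-hardness result is known for subproblems with total variation regularisation [16]. We know of no hardness result for the problem of [6], where different control values interact only through the state equation.

We determine the best order of accuracy attainable in polynomial time for the finite difference problem of [6], on the unit cube and with $\Delta t\sim h^2$. For every non-convex, lower semi-continuous, semialgebraic cost and in every dimension, this order is $\Delta t^2$, unless P = NP. Relaxation and rounding achieves it, so no polynomial-time method improves on the exponent of that simple strategy. All non-convex costs tested in [6] are covered.

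The main work is the lower bound. Binary quadratic minimisation is hard in general, but here the Hessian is dictated by the heat equation. It is dense, its entries decay slowly or not at all, and an instance can prescribe only the linear term. Moreover, to obtain the sharp exponent, the hard structure must fill the space-time cylinder. We use pairs of opposite control variations in consecutive time steps. At equal times, such pairs interact over a short range and form rigid rows. At different times, rows interact through the heat kernel, and this interaction can be programmed by changing the spacing within the rows.

Representing a variable by a rigid chain is a familiar device for spin systems; see [1, 7, 18]. Our localisation of the Hessian by Fejér polynomials is in the spirit of the finite range decomposition in [3].

We also show that for $n\ge2$ the threshold is reached, up to a logarithm and in expectation, with almost linear work. As in the method of Sakawa and Shindo [20], the effect of each pointwise update is taken into account in the following ones. This is affordable because fine scales of the adjoint are refreshed rarely and coarse scales often, much as in multiple time stepping [21]. The estimate for a single step is that of randomised conditional gradient methods [4, 9, 14]. For multigrid methods for convex control-constrained problems, see [5, 8].

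In the next section, we formulate the discrete problem. In Section 3, we use the PMP to obtain the polynomial upper bounds. Section 4 contains our main results, Theorem 4.1 and Theorem 4.2, on NP-hardness and the resulting dichotomy. The multigrid scheme is analysed in Section 5. Two auxiliary lemmas are proved in the Appendix.

## 2 Formulation of the optimal control problem

Let $\Omega=(0,1)^n$ and $Q=\Omega\times(0,T)$, and let $D,T>0$ be rational. We consider

$$\min\ \frac12\|y-y_d\|^2_{L^2(Q)}+\int_QG(u)\,dx\,dt,\qquad \partial_ty-D\Delta y=u,\qquad u(x,t)\in K_U,$$

with zero initial and boundary values; other initial data can be absorbed in $y_d$. The set $K_U\subset[-M,M]$ is compact and non-empty, and $G:K_U\to[0,\infty)$ is lower semi-continuous. In [6], $G(w)=\frac\alpha2w^2+\gamma g(w)$.

We call the cost *convex* if $K_U$ is an interval and $G$ is convex on it. We call it *semialgebraic* if the graph of $G$ is a Boolean combination of polynomial inequalities with rational coefficients. For rational parameters, this includes the threshold cost above, the step costs, and the cost $|w|^{1/2}$ on a finite set used in [6].

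We take $h=1/N$ and $\Delta t=T/N^2$, and label the grid points by

$$z=(x,t)\in\{1,\dots,N-1\}^n\times\{1,\dots,N^2\}.$$

Let $\Lambda$ be the negative lattice Laplacian with unit spacing, and let $D_ty(x,t)=y(x,t)-y(x,t-1)$, both with zero values outside the grid. With $\nu=D\Delta t/h^2=DT$, the implicit Euler scheme reads

$$y=Su,\qquad S=\Delta t\,L^{-1},\qquad L=D_t+\nu\Lambda .$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $\sum_h=h^n\Delta t\sum_z$, and $\|v\|^2=\sum_hv^2$. The discrete problem is

$$\min_{u(z)\in K_U}J(u),\qquad J(u)=\frac12\|Su-y_d\|^2+{\textstyle\sum_h}G(u).\tag{1}$$

It has a minimiser by lower semi-continuity. The *error* of an admissible control $u$ is $J(u)-\min J$.

The data $n,D,T,G$ are fixed, and the constants $c,C>0$ depend only on them. The input consists of $N$ and a rational array $y_d$. The output is an array of real algebraic numbers.

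The control-dependent part of the Hamiltonian and its minimum are

$$H(w,p)=G(w)+pw,\qquad H_*(p)=\min_{w\in K_U}H(w,p).$$

Let $W(p)$ be the set of minimisers and $\Phi(p)=\min W(p)$. For a semialgebraic cost, $H_*(p)$ and $\Phi(p)$ are computable in polynomial time if $p$ is a rational multiple of a fixed algebraic number; see [2]. Non-convexity enters only through the following lemma, which is proved in the Appendix.

**Lemma 2.1.** *Let the cost be semialgebraic and not convex. Then there are algebraic numbers $p_0$ and $w_1<w_2$ such that $W:=W(p_0)$ contains $w_1$ and $w_2$ but no point between them. Moreover, for some $\beta\ge2$,*

$$H(w,p_0)-H_*(p_0)\ge c\,\operatorname{dist}(w,W)^\beta\qquad\text{for all }w\in K_U.\tag{2}$$

## 3 The Pontryagin maximum principle and rounding

In this section, we establish the easy side of the threshold. The rounding step is the sum-up rounding of [19]. We begin with an identity that is also used for the lower bound.

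**Lemma 3.1.** *Let $\bar v,\bar p$ be grid functions with $y_d=S\bar v-S^{-\top}\bar p$. Then, up to a constant independent of $u$,*

$$J(u)=\frac12\|S(u-\bar v)\|^2+{\textstyle\sum_h}H(u,\bar p).$$

*Proof.* Expand the squared norm of $Su-y_d=S(u-\bar v)+S^{-\top}\bar p$. □

**Theorem 3.1.** *Let the cost be semialgebraic. Then a control with error at most $C\Delta t^2$ can be computed in polynomial time. If the cost is also convex, a control with error at most $\delta\in(0,1)$ can be computed in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* The function

$$r\mapsto\frac12\|r\|^2+{\textstyle\sum_h}\big(r\,y_d-H_*(S^\top r)\big)$$

is finite and strongly convex. Let $\bar r$ be its minimiser and $\bar p=S^\top\bar r$. The superdifferential of $H_*$ at $p$ is $\operatorname{conv}W(p)$. Hence $\bar r+y_d=S\bar v$ with $\bar v(z)\in\operatorname{conv}W(\bar p(z))$, which is the relaxed PMP. By Lemma 3.1,

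$$J(u)-\min J\le\frac12\|S(u-\bar v)\|^2+{\textstyle\sum_h}\big(H(u,\bar p)-H_*(\bar p)\big).\tag{3}$$

A finite convex function given by an evaluation oracle can be minimised over a ball in time polynomial in the input size and the number of required digits [11, Theorem 4.3.13]. By strong convexity, we can therefore compute $\hat p,\hat v$ within $e$ of $\bar p,\bar v$ in the maximum norm, in time polynomial in the input size and $\log(1/e)$.

Put $w^-=\Phi(\hat p+2e)$ and $w^+=\Phi(\hat p-2e)$. Minimisers of $H(\cdot,p)$ decrease as $p$ increases, so $w^-\le\bar v\le w^+$. Also, $H(w^\pm,\bar p)-H_*(\bar p)\le6Me$. Let $v$ be the projection of $\hat v$ onto $[w^-,w^+]$; it differs from $\bar v$ by at most $e$. If the cost is convex, $v$ is admissible and (3) bounds its error by $Ce$.

In general, define $u$ successively in time as follows. Let $q(x,t)=\sum_{t'\le t}(u-v)(x,t')$. Choose $u(x,t)=w^-(x,t)$ if $q(x,t-1)>0$, and $u(x,t)=w^+(x,t)$ otherwise. Then $|q(z)|\le2M$ and $u-v=D_tq$.

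Since $\langle D_ty,\Lambda y\rangle\ge0$, we have $|D_ty|\le|Ly|$ for all $y$. As $D_t$ and $L$ commute, $\|S(u-v)\|\le\Delta t\|q\|\le C\Delta t$. With $e=\Delta t^2$, the claim follows from (3). □

## 4 NP-hardness below the threshold

Throughout this section, the cost is semialgebraic and not convex. With the notation of Lemma 2.1, let

$$w_0=\frac{w_1+w_2}2,\qquad \omega=\frac{w_2-w_1}2 .$$

Thus $|w-w_0|/\omega\ge1$ on $W$. We reduce from the maximum cut problem, which is NP-hard [10]. We first encode a graph on the lattice $\mathbb Z^n\times\mathbb Z$, and then copy this construction throughout the grid.

Integrals over $\xi\in[-\pi,\pi]^n$ and $\theta\in[-\pi,\pi]$ denote averages. Let $\lambda(\xi)=\sum_i(2-2\cos\xi_i)$ and $\mu=(1+\nu\lambda)^{-1}$. On the lattice, $B=LL^\top$ has the symbol

$$b=(\nu\lambda)^2+(1+\nu\lambda)|1-e^{i\theta}|^2\le b_0:=(2+4n\nu)^2 .$$

In particular, $b\ge|1-e^{i\theta}|^2$ and $b\ge c(|\xi|^4+\theta^2)$. For $\xi\neq0$, we have

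$$\int\frac{e^{i\theta t}}b\,d\theta=\frac{\mu^{2+|t|}}{1-\mu^2}.\tag{4}$$

To localise $B^{-1}$, we define polynomials $F_k$ and $P_k$, $k\ge2$, by

$$F_k(b_0\sin^2r)=\frac{\sin^2kr}{k^2\sin^2r},\qquad P_k(b)=\frac{1-F_k(b)}b .$$

On $[0,b_0]$, we have $0\le F_k\le\min\{1,b_0/(k^2b)\}$ and $0\le P_k\le\min\{1/b,Ck^2\}$. If $k$ divides $k'$, then $F_{k'}\le F_k$, and so $P_{k'}\ge P_k$. We also write $P_k$ for the operator $P_k(B)$. Since the degree is $k-2$, this operator has range at most $k-2$ in time and $2k$ in space.

**Lemma 4.1.** *Let $\sigma=D_t(d_1+\dots+d_m)$, where each $d_i$ has finite support and its support in time lies in one residue class modulo $k$. Then*

$$\iint\frac{F_k(b)}b|\hat\sigma|^2\,d\theta\,d\xi\le\frac{Cm}k\sum_i|d_i|^2 .$$

*The same holds on the bounded spatial grid, with the eigenfunction expansion of $\Lambda$ in place of the spatial Fourier transform.*

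*Proof.* We have $|\hat\sigma|^2/b\le m\sum_i|\hat d_i|^2$ and $F_k(b)\le\min\{1,C(k\theta)^{-2}\}$. Each $|\hat d_i|^2$ has period $2\pi/k$ in $\theta$. The suprema of the bound for $F_k$ over the $k$ periods have a sum at most $C$, and Parseval's identity gives the claim. □

Next, we consider a *row*, that is, a function $\sigma$ supported at two consecutive times. Denote its two time slices by $\sigma_0,\sigma_1$, and let $\sigma^\pm=(\sigma_0\pm\sigma_1)/2$. Because $b$ is even in $\theta$,

$$\langle\sigma,P_k\sigma\rangle=\int P_k^+|\hat\sigma^+|^2+P_k^-|\hat\sigma^-|^2\,d\xi,\qquad P_k^\pm=\int|1\pm e^{i\theta}|^2P_k(b)\,d\theta .$$

Let $q^\pm$ be the convolution kernels on $\mathbb Z^n$ with symbols

$$\hat q^+=2\mu^2,\qquad\hat q^-=\frac{2\mu^2}{1+\mu}.$$

They decay exponentially, and $q^+(0)>q^-(0)>0$. By (4) and the bound for $F_k$,

$$\hat q^--C/k\le P_k^-\le\hat q^- .\tag{5}$$

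As $k$ runs through the powers of two, the continuous functions $P_k^+$ increase to $2\mu^2/(1-\mu)$. This limit is strictly larger than $\hat q^+$, and infinite at $\xi=0$. By compactness, $P_k^+\ge\hat q^+$ for all large such $k$. For these $k$,

$$\langle\sigma,P_k\sigma\rangle\ge f(\sigma)-\frac Ck|\sigma|^2,\qquad f(\sigma):=\langle\sigma^+,q^+\sigma^+\rangle+\langle\sigma^-,q^-\sigma^-\rangle.\tag{6}$$

From now on, we identify $\mathbb Z$ with the first spatial axis. The next lemma states that sparse rows are rigid.

**Lemma 4.2.** *There are $a\in\mathbb N$ and $c>0$ with the following property. Let $X\subset\mathbb Z$ be a finite set whose consecutive gaps are $2a$ or $3a$. Let $d$ take the values $\pm1$ alternately on $X$ and vanish elsewhere. Then*

$$d(x)(q^-d)(x)\ge q^-(0)/2\qquad\text{for }x\in X.$$

*If $\sigma_0,\sigma_1$ are supported on $X$ and have modulus at least one there, then $f(\sigma)\ge\langle d,q^-d\rangle$. Moreover, $f(\sigma)\ge\langle d,q^-d\rangle+c$ unless $(\operatorname{sgn}\sigma_0,\operatorname{sgn}\sigma_1)=\pm(d,-d)$.*

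*Proof.* The sums of $|q^+(x-x')|+|q^-(x-x')|$ over $x'\in X\setminus\{x\}$ are bounded by a number $e_a$ that tends to zero as $a\to\infty$. This proves the first claim for large $a$.

At the point $\operatorname{sgn}\sigma$, the derivative of $f$ with respect to $\sigma_j(x)$ equals $q^\pm(0)\operatorname{sgn}\sigma_j(x)$ up to an error $e_a$. Here the plus sign applies if the two signs at $x$ agree. Since $f$ is convex, $f(\sigma)\ge f(\operatorname{sgn}\sigma)$ for large $a$. Hence we may assume that $\sigma$ takes the values $\pm1$.

Suppose that $\sigma_0=\sigma_1$ at exactly $j$ points of $X$, and reverse $\sigma_1$ there. The first term of $f$, which was at least $j(q^+(0)-e_a)$, disappears. The second term grows by at most $j(q^-(0)+2e_a)$. Thus $f$ decreases by at least $cj$, and it remains to treat the case $\sigma^+=0$.

For this, we need the decay rate of $q^-$. We have $\hat q^-=2/(1+\nu\lambda)-2/(2+\nu\lambda)$. Writing $\lambda=2-2\cos\xi_1+\lambda'$, we find for $j=1,2$

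$$\int\frac{e^{i\xi_1x}}{j+\nu\lambda}\,d\xi_1=\frac{\zeta^{|x|}}{\nu(\zeta^{-1}-\zeta)},$$

where $\zeta=\zeta_j(\lambda')\in(0,1)$ solves $\zeta+\zeta^{-1}=2+\lambda'+j/\nu$. The largest of these numbers is $\zeta_*=\zeta_1(0)$. Choose $\zeta_0\in(\zeta_2(0),\zeta_*)$ with $\zeta_0^3>\zeta_*^4$. Integration over the remaining frequencies gives $|q^-(x)|\le C\zeta_*^{|x|}$ for all $x$, and $q^-(x)\ge c\zeta_0^{x}$ for large $x$. Consequently, for large $a$,

$$\min\{q^-(2a),q^-(3a)\}>\sum_{j\ge2}j\sup_{|x|\ge2aj}|q^-(x)|.\tag{7}$$

Call two neighbouring points of $X$ with equal values of $\sigma^-$ a wall, and compare $\langle\sigma^-,q^-\sigma^-\rangle$ with $\langle d,q^-d\rangle$. Each wall adds at least four times the left-hand side of (7). The contribution of two points $x,x'$ that are $j\ge2$ places apart changes only if a wall lies between them, and then by at most $4|q^-(x-x')|$. Each wall lies between at most $j$ such pairs. By (7), the total increase is at least $c$ times the number of walls. □

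Now, let a graph with vertices $1,\dots,m$, $m\ge2$, and edge set $\mathcal E$ be given. We list each edge $\{i,i'\}$ exactly

$$M_{ii'}=\lceil2m^2|i-i'|^{1+n/2}\rceil$$

times, and number the entries of the list by $l=1,\dots,Z_0$. Put $Z=2m+3Z_0\le m^C$. Let $\tau$ be the smallest power of 16 above $m^{C_1}$, and set

$$R=5a\tau^{3/4},\qquad\kappa=\tau^{n+3}.$$

The constant $C_1$ is taken large. Until Lemma 4.4 is proved, the other constants do not depend on it, so terms of size $m^C\tau^{-1/4}$ are as small as we wish.

Vertex $i$ receives the interval $I_i=[iR,(m+3Z_0+i)R)$ and a function $a_i$, which vanishes outside $I_i$. On $I_i$, we set $a_i=2a$, with the following exceptions. If entry $l$ of the list is $\{i,i'\}$ with $i<i'$, then

$$a_i=3a\ \text{ on }[(m+3l-2)R,(m+3l-1)R),\qquad a_{i'}=3a\ \text{ on }[(m+3l-1)R,(m+3l)R).$$

With $\delta_x$ the unit mass at $x$, we define

$$d_i=\sum_{x\in I_i\cap5a\mathbb Z}\big(\delta_x-\delta_{x+a_i(x)}\big).$$

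This is an alternating function as in Lemma 4.2. For $s\in\{\pm1\}^m$, let $\sigma^s$ equal $s_id_i$ at time $i\tau$ and $-s_id_i$ at time $i\tau+1$, for $i=1,\dots,m$, and zero otherwise. Its support $\mathcal F_0$ does not depend on $s$. It has at most $mZR$ points and lies in $[0,\kappa]^{n+1}$.

Let $c_{ij}$ be the jump of $a_i/(5a)$ at $jR$. We sum a geometric series on each interval where $a_i$ is constant. The factor $(1-e^{-\mathrm ia_i\xi_1})/(1-e^{-5\mathrm ia\xi_1})$ that appears equals $a_i/(5a)+O(|\xi_1|)$ for $|\xi_1|\le1/a$. Therefore

$$\hat d_i(\xi)=\sum_jc_{ij}e^{-\mathrm i\xi_1jR}+O(Z|\xi_1|)\qquad\text{for }|\xi_1|\le1/a.\tag{8}$$

For all $\xi$, we have $|\hat d_i|\le ZR$. By construction, two different rows $i,i'$ jump at the same place exactly once for each listing of the edge $\{i,i'\}$, and there $c_{ij}c_{i'j}=-1/25$.

We write $E(\sigma)=\langle\sigma,P_\kappa\sigma\rangle$ and $E_0=\sum_i\langle d_i,q^-d_i\rangle$. Let $\operatorname{cut}(s)$ be the number of edges with $s_i\ne s_{i'}$.

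**Lemma 4.3.** *There is $\varepsilon=c\,\tau^{-1-n/2}$ such that, for all $s$,*

$$\big|E(\sigma^s)-E_0-2m^2\varepsilon\,(|\mathcal E|-2\operatorname{cut}(s))\big|\le m^2\varepsilon .$$

*Proof.* By Lemma 4.1, replacing $P_\kappa(b)$ with $1/b$ changes $E(\sigma^s)$ by at most $Cm^2ZR/\kappa$. By (4), the result is

$$E_0-\sum_{i\ne i'}s_is_{i'}\int\psi_{|i-i'|\tau}\,\hat d_i\,\overline{\hat d_{i'}}\,d\xi,\qquad\psi_t=\mu^{t+1}\frac{1-\mu}{1+\mu}.$$

We have $0\le\psi_t\le C|\xi|^2e^{-ct|\xi|^2}$ and $|\partial_{\xi_1}\psi_t|\le C(|\xi|+t|\xi|^3)e^{-ct|\xi|^2}$. Laplace's method and integration by parts give, with a constant $c_*>0$,

$$\int\psi_t\,d\xi=c_*t^{-1-n/2}\big(1+O(1/t)\big),\qquad\Big|\int\psi_te^{\mathrm i\xi_1x}d\xi\Big|\le\frac{Ct^{-1/2-n/2}}{|x|}.$$

Replacing $\hat d_i$ and $\hat d_{i'}$ by the sums in (8) costs $O(Z^2\tau^{-3/2-n/2})$; the region $|\xi_1|>1/a$ contributes only $O(Z^2R^2e^{-c\tau})$. Jumps at different places are at least $R$ apart, so they contribute $O(Z^2\tau^{-5/4-n/2})$. Only the common jumps remain. With $\varepsilon=\frac2{25}c_*\tau^{-1-n/2}$, we obtain

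$$E(\sigma^s)=E_0+\varepsilon\sum_{\{i,i'\}\in\mathcal E}\frac{M_{ii'}}{|i-i'|^{1+n/2}}\,s_is_{i'}+\varepsilon\,O(m^C\tau^{-1/4}).$$

The weights lie in $[2m^2,2m^2+1]$. Since $|\mathcal E|\le m^2/2$ and $\sum_{\mathcal E}s_is_{i'}=|\mathcal E|-2\operatorname{cut}(s)$, the claim follows. □

**Lemma 4.4.** *Let $E_*=\min_sE(\sigma^s)$. Let $\sigma$ be supported on $\mathcal F_0$, with $1\le|\sigma(z)|\le2M/\omega$ there. Then $E(\sigma)\ge E_*+\varepsilon$ unless $\operatorname{sgn}\sigma=\sigma^s$ for a maximum cut $s$.*

*Proof.* First, suppose that $\operatorname{sgn}\sigma$ is not of the form $\sigma^s$. We have $P_\kappa\ge P_\tau$, and $P_\tau$ does not couple different rows. By (6) and Lemma 4.2,

$$E(\sigma)\ge E_0+c-CmZR/\tau\ge E_0+c/2 .$$

By Lemma 4.3, $E_*\le E_0+m^C\varepsilon$. This proves the claim in the first case.

Next, suppose that $\operatorname{sgn}\sigma=\sigma^s$. We show that $P_\kappa\sigma^s$ has the sign of $\sigma^s$ on $\mathcal F_0$. On row $i$, the function $P_\tau\sigma^s$ equals $\frac12s_iP_\tau^-d_i$ at time $i\tau$ and the negative of this at time $i\tau+1$. By (5) and Lemma 4.2,

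$$\sigma^s(z)\,(P_\tau\sigma^s)(z)\ge q^-(0)/4-CZR/\tau,\qquad z\in\mathcal F_0 .$$

Further, $0\le P_\kappa-P_\tau\le F_\tau/b$ gives

$$\big|((P_\kappa-P_\tau)\sigma^s)(z)\big|\le\sum_i\iint F_\tau(b)\,b^{-1/2}|\hat d_i|\,d\theta\,d\xi\le CmZ\tau^{-1/4}+CmZR\tau^{-2}.$$

Here, for $|\xi_1|\le1/a$, we used (8), the bound $F_\tau\le C(\tau^2b)^{-1/8}$, and the integrability of $(|\xi|^4+\theta^2)^{-5/8}$. For $|\xi_1|>1/a$, we used $b\ge c$. This proves the assertion on the signs.

On $\mathcal F_0$, the difference $\sigma-\sigma^s$ is zero or has the sign of $\sigma^s$. By convexity,

$$E(\sigma)\ge E(\sigma^s)+2\langle P_\kappa\sigma^s,\sigma-\sigma^s\rangle\ge E(\sigma^s).$$

If $s$ is not a maximum cut, Lemma 4.3 gives $E(\sigma^s)\ge E_*+4m^2\varepsilon-2m^2\varepsilon\ge E_*+\varepsilon$. □

Now, we can prove the main result.

**Theorem 4.1.** *Let $n\ge1$, and let the cost be semialgebraic and not convex. There is a constant $C_0$ with the following property. Given a graph with $m\ge2$ vertices and any $N\ge m^{C_0}$, one can compute a rational target with $\max_z|y_d(z)|\le C_0$ such that a maximum cut of the graph can be read off from any control with error at most $m^{-C_0}\Delta t^2$ in (1). Both steps take time polynomial in $N$.*

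*Proof.* Let $\mathcal C$ be the set of grid points that lie in $[\frac14,\frac34]^n\times[\frac T4,\frac{3T}4]$. Let $\mathcal F$ be the union of all translates of $\mathcal F_0$ by vectors in $8\kappa\mathbb Z^{n+1}$ whose $3\kappa$-neighbourhood lies in $\mathcal C$. We call these translates copies. Their number satisfies $n_c\ge cN^{n+2}\kappa^{-n-1}$.

Fix a $C^2$ function $\chi$, piecewise polynomial with rational data, that has compact support in $Q$ and equals one on the box above. With $\eta=\omega\kappa^3\Delta t^2$ and $w_{\min}=\min W$, we set

$$\bar p=p_0\chi+\eta\mathbf 1_{\mathcal C\setminus\mathcal F},\qquad\bar v=\begin{cases}w_0&\text{on }\mathcal F,\\w_{\min}&\text{on }\mathcal C\setminus\mathcal F,\\\Phi(\bar p)&\text{elsewhere,}\end{cases}\qquad y_d=S\bar v-\Delta t^{-1}L^\top\bar p .$$

The discrete maximum principle bounds $S\bar v$ by $TM$. The second term of $y_d$ is bounded by $C(1+\eta/\Delta t)$. Hence $y_d$ is bounded by a constant if $C_0$ is large.

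For a control $u$, let $\sigma=(u-\bar v)/\omega$. By Lemma 3.1, up to a constant,

$$J(u)=U\,|L^{-1}\sigma|^2+{\textstyle\sum_h}\,\varrho_z(u(z)),\qquad U=\tfrac12\omega^2h^n\Delta t^3.\tag{9}$$

Here $\varrho_z(w)=H(w,p_0)-H_*(p_0)$ on $\mathcal F$. On $\mathcal C\setminus\mathcal F$, the term $\eta(w-w_{\min})$ is added to this expression. Elsewhere, $\varrho_z(w)=H(w,\bar p(z))-H_*(\bar p(z))\ge0$.

First, we construct a good control. Let $s$ attain $E_*$. Let $u^*=w_0+\omega\sigma^s$ on every copy and $u^*=\bar v$ elsewhere, and let $\sigma^*=(u^*-\bar v)/\omega$. This control is admissible, and all terms $\varrho_z$ vanish at it.

Continuing $L^{-1}\sigma^*$ beyond the final time can only increase its norm. We expand in the eigenfunctions of $\Lambda$, take the Fourier transform in time, and split $1/b=P_\kappa+F_\kappa/b$. The first part gives $n_cE_*$, because the range of $P_\kappa$ reaches neither another copy nor the boundary. Lemma 4.1 bounds the second part by $Cn_cm^2ZR/\kappa$, which is at most $n_c\varepsilon/4$. Thus, in the normalisation (9),

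$$J(u^*)\le Un_c(E_*+\varepsilon/4).\tag{10}$$

Next, we bound $J(u)$ from below for an arbitrary admissible $u$. On $\mathcal C$, let $u'(z)$ be a point of $W$ nearest to $u(z)$, with $u'(z)=w_2$ if $u(z)=w_0$. Put $\sigma'=(u'-w_0)/\omega$ on $\mathcal F$ and $\sigma'=0$ elsewhere. On each copy, $\sigma'$ satisfies the hypothesis of Lemma 4.4.

Let $\beta'=\beta/(\beta-1)>1$. By (2) and Young's inequality,

$$H(u,p_0)-H_*(p_0)\ge2\eta|u-u'|-C\eta^{\beta'}\qquad\text{at each point of }\mathcal C .$$

Since $u'\ge w_{\min}$, it follows on both $\mathcal F$ and $\mathcal C\setminus\mathcal F$ that

$$\varrho_z(u(z))\ge\eta\,\omega\,|\sigma(z)-\sigma'(z)|-C\eta^{\beta'}.\tag{11}$$

The function $\varphi=P_\kappa\sigma'$ is supported in $\mathcal C$. At each point, at most one copy contributes to it, so $|\varphi(z)|\le C\kappa^2(mZR)^{1/2}\le\kappa^3$. Using $P_\kappa^2B\le P_\kappa$, we obtain

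$$|L^{-1}\sigma|^2\ge2\langle\varphi,\sigma\rangle-|L^\top\varphi|^2\ge\langle\sigma',P_\kappa\sigma'\rangle-2\kappa^3\sum_{z\in\mathcal C}|\sigma(z)-\sigma'(z)|.$$

By the choice of $\eta$, the last sum is compensated in (9) by the first term of (11). Hence

$$J(u)\ge U\sum_{\text{copies}}E(\sigma'|_{\text{copy}})-C\eta^{\beta'}.\tag{12}$$

Suppose that on no copy the signs of $\sigma'$ form the pattern of a maximum cut. Then Lemma 4.4, (10) and (12) give

$$J(u)-J(u^*)\ge\tfrac34Un_c\varepsilon-C\eta^{\beta'}\ge c\,\varepsilon\kappa^{-n-1}\Delta t^2-C(\kappa^3\Delta t^2)^{\beta'}.$$

Both $\kappa$ and $1/\varepsilon$ are bounded by fixed powers of $m$, and $\beta'>1$. Thus the right-hand side exceeds $2m^{-C_0}\Delta t^2$ if $C_0$ is large and $N\ge m^{C_0}$.

Finally, we round $y_d$ to rational numbers with precision $\Delta t^3$. This changes differences of values of $J$ by at most $C\Delta t^3$. Consequently, a control with error at most $m^{-C_0}\Delta t^2$ displays a maximum cut on some copy. We find it by comparing $u$ with $w_0$ at the first point of every row, and selecting the largest of the resulting $n_c$ cuts. □

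**Theorem 4.2.** *Let $n\ge1$, and let the cost in (1) be semialgebraic.*

1. *If the cost is convex, then for every fixed $k$ an error at most $\Delta t^k$ can be reached in polynomial time.*
2. *If the cost is not convex, then an error at most $C\Delta t^2$ can be reached in polynomial time. For every $\delta>0$, reaching an error at most $\Delta t^{2+\delta}$ is NP-hard, even if the targets are uniformly bounded and $N$ is a power of two.*
3. *If the cost is not convex and the exponential time hypothesis [13] holds, then there is $k$ such that no polynomial-time algorithm reaches the error $\Delta t^2/(\log N)^k$ for all targets and all large $N$.*

*Proof.* The upper bounds are in Theorem 3.1. For the hardness in 2, apply Theorem 4.1 with the smallest power of two $N\ge m^{C_0}$ for which $\Delta t^\delta\le m^{-C_0}$. This $N$ is polynomial in $m$.

The hypothesis in 3 states that 3-SAT requires time exponential in the number of variables. It implies that, for some $c>0$, maximum cuts cannot be computed in time $2^{O(m^c)}$. For large $m$, apply Theorem 4.1 with $N=2^{\lceil m^c\rceil}$ and $k>C_0/c$. □

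Notice that a randomised polynomial-time algorithm with expected error $\Delta t^{2+\delta}$ would likewise imply $\mathrm{NP}\subseteq\mathrm{BPP}$, by Markov's inequality.

## 5 A multigrid Hamiltonian scheme

In this section, $G$ is any non-negative lower semi-continuous function and $N=2^{\ell_*}$. We count real arithmetic operations and evaluations of $\Phi$. The constants depend only on $n,D,T,M$.

We add the nodes with some $x_i=0$ to the grid, which then has $N_{gp}=N^{n+2}$ points. Controls are kept equal to zero at the added nodes, and $A=S^\top S$ is extended by zero. The adjoint state of $u$ is $Au-S^\top y_d$.

For $0\le\ell\le\ell_*$, we divide the grid into $N_\ell=2^{(n+2)\ell}$ cells, with $N/2^\ell$ nodes in each spatial direction and $N^2/4^\ell$ time steps. Let $V_\ell$ consist of the functions that are, on each cell, polynomials of degree at most three in each $x_i$ and at most one in $t$. Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$. Let $T_\ell$ be the orthogonal projection onto the spatial sine modes with all indices at most $2^\ell$. We define

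$$A_\ell=\Pi_\ell T_\ell A\,\Pi_\ell,\qquad A_{-1}=0,$$

so that $A_{\ell_*}=A$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *We have $\|A-A_\ell\|\le C16^{-\ell}$. If $v$ is supported in one cell of level $\ell$, then*

$$\|\Pi_\ell v\|^2\le CN_\ell N_{gp}^{-2}\Big(\sum_z|v(z)|\Big)^2.\tag{13}$$

*After $O(N_{gp})$ preparatory operations, $A_\ell$ can be applied to an element of $V_\ell$ with $O((\ell+1)N_\ell)$ operations.*

**Algorithm 5.1** (multigrid Hamiltonian scheme).

1. *Choose an admissible $u^0$, compute $S^\top y_d$ and all $\Pi_\ell u^0$, and set $k\leftarrow0$.*
2. *For every $\ell$ such that $N_\ell$ divides $k$, set $p_\ell\leftarrow(A_\ell-A_{\ell-1})\Pi_\ell u^k$.*
3. *Draw a grid point $z$ uniformly and independently. Evaluate $p^k=\sum_\ell p_\ell-S^\top y_d$ at $z$.*
4. *Set $u^{k+1}(z)=\Phi(p^k(z))$, unless $z$ is an added node. Leave all other values unchanged.*
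5. *Update each $\Pi_\ell u$ on the cell containing $z$, set $k\leftarrow k+1$, and go to 2.*

Thus, a linear problem on level $\ell$ is solved once in every $N_\ell$ pointwise updates. We call $N_{gp}$ updates a cycle. By Lemma 5.1, a cycle costs $O(N_{gp}\log^2N)$ operations.

**Theorem 5.1.** *The iterates of Algorithm 5.1 satisfy*

$$\mathbb E\,J(u^k)-\min J\le e^{-k/N_{gp}}\big(J(u^0)-\min J\big)+C\rho,\qquad\rho=\begin{cases}h^3&n=1,\\h^4\log N&n=2,\\h^4&n\ge3.\end{cases}$$

*In particular, for bounded $\|y_d\|$ and $u^0\equiv\Phi(0)$, an expected error $O(\rho)$ is reached with $O(N_{gp}\log^3N)$ operations, uniformly in $G$.*

*Proof.* Notice that $N_{gp}^{-1}\sum_\ell16^{-\ell}N_\ell\le C\rho$. The spaces $V_\ell$ are nested, so $\Delta_\ell:=A_\ell-A_{\ell-1}$ satisfies $\Delta_\ell=\Pi_\ell\Delta_\ell\Pi_\ell$. By Lemma 5.1, $\|\Delta_\ell\|\le C16^{-\ell}$.

The increment $v=u^{k+1}-u^k$ is supported at one point and bounded by $2M$. By (13),

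$$\|Sv\|^2\le C\sum_\ell16^{-\ell}\|\Pi_\ell v\|^2\le C\rho/N_{gp}.\tag{14}$$

Let $p=Au^k-S^\top y_d$, and let $k_\ell$ be the largest multiple of $N_\ell$ not exceeding $k$. Then $p-p^k=\sum_\ell\Delta_\ell(u^k-u^{k_\ell})$. Let $X_j$ count the draws in the $j$-th cell of level $\ell$ between $k_\ell$ and $k$. There are fewer than $N_\ell$ draws in total, so $\mathbb E\sum_jX_j^2\le2N_\ell$. By (13), $\mathbb E\|\Pi_\ell(u^k-u^{k_\ell})\|^2\le CN_\ell^2/N_{gp}^2$. Therefore

$$\mathbb E\|p-p^k\|\le C\rho.\tag{15}$$

Let $u^*$ solve (1), and let $\tilde u=\Phi(p^k)$ on the original grid. The minimality of $\tilde u$ and the convexity of the tracking term give

$$\begin{aligned}{\textstyle\sum_h}\big(H(\tilde u,p)-H(u^k,p)\big)&\le{\textstyle\sum_h}\big(H(u^*,p)-H(u^k,p)\big)+C\|p-p^k\|\\&\le J(u^*)-J(u^k)+C\|p-p^k\|.\end{aligned}$$

Conditionally on the previous draws, the expectation of $J(u^{k+1})-J(u^k)$ equals the left-hand side divided by $N_{gp}$, plus the expectation of $\frac12\|Sv\|^2$. By (14) and (15),

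$$\mathbb E\,J(u^{k+1})-\min J\le\big(1-N_{gp}^{-1}\big)\big(\mathbb E\,J(u^k)-\min J\big)+C\rho/N_{gp}.$$

Iterating this inequality proves the estimate. The error of $u^0\equiv\Phi(0)$ is at most $\frac12\|Su^0-y_d\|^2$, so $\lceil4\log N\rceil$ cycles suffice. The array $S^\top y_d$ is computed with fast sine transforms. □

We remark that the SQH penalty $\epsilon(w-u^k(z))^2$ may be added to the Hamiltonian in Step 4. The same proof then gives the additional term $4M^2T\epsilon$ in the estimate.

## 6 Conclusion

The global minimisation of the parabolic control problem of [6] was studied on the unit cube, with the implicit Euler scheme and $\Delta t\sim h^2$. For every non-convex, lower semi-continuous, semialgebraic cost, it was proved that an error $O(\Delta t^2)$ is attainable in polynomial time and that an error $\Delta t^{2+\delta}$ is NP-hard to attain. For $n\ge2$ and dyadic grids, a multigrid Hamiltonian scheme reaches this threshold in expectation, up to a logarithm, with almost linear work.

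The hardness concerns the discrete problem and worst-case targets. It sets in below the truncation error $O(h^2+\Delta t)$ of the scheme, so it is consistent with the good numerical experience reported in [6].

Two questions remain open. The first is whether the threshold can be reached with almost linear work for $n=1$, where we obtain only $\Delta t^{3/2}$. The second is the value of the threshold when $\Delta t$ is much larger than $h^2$, as on the meshes used in the experiments of [6].

## Appendix

### A.1 Proof of Lemma 2.1

Extend $G$ by $+\infty$, and let $G^{**}$ be its convex envelope. The two functions agree at the end points of $\operatorname{conv}K_U$, and the minimisers of $G^{**}(w)+pw$ form the set $\operatorname{conv}W(p)$. Since the cost is not convex, $G(w)>G^{**}(w)$ at some interior point $w$ of $\operatorname{conv}K_U$. For $-p_0\in\partial G^{**}(w)$, this point belongs to $\operatorname{conv}W(p_0)$ but not to $W(p_0)$. Hence the compact set $W(p_0)$ has a gap $(w_1,w_2)$.

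The set of all such triples $(p_0,w_1,w_2)$ is non-empty and semialgebraic over $\mathbb Q$. It therefore contains a point with algebraic coordinates [2].

If $K_U=W$, then (2) is trivial. Otherwise, consider

$$t\mapsto\min\{H(w,p_0)-H_*(p_0):\ w\in K_U,\ \operatorname{dist}(w,W)\ge t\}$$

for small $t>0$. This function is non-decreasing and semialgebraic, and it is positive by lower semi-continuity. Its Puiseux expansion at zero shows that it is bounded below by $ct^\beta$. Since $K_U$ is bounded, (2) follows, and $\beta$ may be increased. □

### A.2 Proof of Lemma 5.1

On each cell, the local polynomials satisfy $\max_z|\phi(z)|^2\le C|\phi|^2N_\ell/N_{gp}$. Indeed, this is an equivalence of norms for each cell size, and the rescaled discrete norms converge to the continuous one as the size grows. Inequality (13) follows by duality.

Let $y=L^{-1}v$ and $p=L^{-\top}y$, so that $Av=\Delta t^2p$. On a spatial mode with eigenvalue $\lambda$, the inequality $\langle D_ty,y\rangle\ge0$ gives

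$$|D_ty|^2+|\nu\lambda y|^2\le|v|^2,\qquad|D_t^\top p|^2+|\nu\lambda p|^2\le|y|^2 .$$

Hence $(\nu\lambda)^2|p|\le|v|$. Differencing $D_t^\top p=y-\nu\lambda p$ shows that the second time differences of $p$ have norm at most $2|v|$. By the sine expansion, the fourth differences of $p$ in each $x_i$ have norm at most $C|v|$.

On $r$ consecutive nodes, the distance of a function from the polynomials of degree less than $j$ is at most $r^j$ times the norm of its $j$-th differences. This follows by applying the discrete Poincaré inequality $j$ times. As $\Pi_\ell$ is a tensor product of one-dimensional projections, we obtain $|(I-\Pi_\ell)p|\le C(N/2^\ell)^4|v|$. The same bound holds for $(I-T_\ell)p$, because $\lambda\ge c(2^\ell/N)^2$ on the discarded modes.

Thus $(I-\Pi_\ell)A$, its transpose, and $(I-T_\ell)A$ all have norm at most $C16^{-\ell}$. The estimate for $A-A_\ell$ follows from

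$$A-A_\ell=(I-\Pi_\ell)A+\Pi_\ell(I-T_\ell)A+\Pi_\ell T_\ell A(I-\Pi_\ell).$$

It remains to count operations. In one direction, the sum of a local monomial against a sine mode over a cell is the imaginary part of a tabulated number times a $2^{\ell+1}$-th root of unity. Hence the retained sine coefficients of an element of $V_\ell$ are obtained by fast Fourier transforms, with $O((\ell+1)N_\ell)$ operations. The transposed transform has the same cost.

For each retained mode, the source is affine in $t$ on each of the $4^\ell$ time slabs. On a slab, the outgoing values of $y$ and $p$ and the two time moments of $p$ depend linearly on the incoming values and the two source coefficients. The matrix of this map is the same for all slabs, and it is tabulated by running the recursions through one slab. One forward and one backward sweep over the slabs then cost $O(N_\ell)$ operations for all modes together. The tables require $O(2^{n\ell}N^2/4^\ell+N)=O(N_{gp})$ operations. □
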